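\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\toDist}{\overset{\mathcal{D}}{\longrightarrow}}

\title{A Short Proof of Efficiency for the Debiased Truncated\\ Realized Variation of a L\'evy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

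\begin{document}
\maketitle

\begin{abstract}
The volatility of a process with jumps is commonly estimated from high-frequency data by summing the squares of the increments that stay below a threshold. Jumps of unbounded variation give this sum a bias that exceeds its statistical error. Boniece, Figueroa-L\'epez, and Han proved that two debiasing steps restore the optimal rate and variance for stable-like L\'evy processes of index $Y\in(1,8/5)$. We give a short, elementary proof of their theorem, for all the thresholds they allow and under a weaker condition on the L\'evy measure. Both bias terms are read off from the Taylor expansion of one explicit function. The argument needs no change of measure, no Fourier inversion, and no estimate of a stable density.
\end{abstract}

\section{Introduction}

A basic task in high-frequency statistics is to separate the Brownian part of a process from its jumps. For a L\'evy process $X=\sigma W+J$ observed at the times $ih$, $i=0,\dots,n$, where $h=1/n$, the goal is to estimate $\sigma^2$ from the increments $\Delta_i^nX:=X_{ih}-X_{(i-1)h}$. If the Brownian part could be observed, one would use
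\begin{equation}\label{eq:V}
V_n:=\sigma^2\sum_{i=1}^n(\Delta_i^nW)^2,\qquad\text{for which}\qquad \sqrt n\,(V_n-\sigma^2)\toDist\cN(0,2\sigma^4)
\end{equation}
by the classical central limit theorem (CLT). An estimator with the same limit is called rate- and variance-efficient. The usual candidate is Mancini's truncated realized quadratic variation (TRQV; see \cite{Mancini09}),
\[
\wh C_n(\eps):=\sum_{i=1}^n(\Delta_i^nX)^2\,{\bf 1}_{\{|\Delta_i^nX|\le\eps\}}.
\]
With a suitable threshold $\eps=\eps_n\to0$, it is efficient when the Blumenthal--Getoor index $Y$ of the jumps is below $1$ \cite{ContMancini,Jacod08}. For stable jumps with $Y>1$, a bias of order $\eps^{2-Y}$ rules this out \cite{Mancini11}.

Several remedies are known. Jacod and Todorov \cite{JT14} used empirical characteristic functions, and removed the bias by comparing three values of a tuning parameter. Mies \cite{Mies} obtained efficiency by a method of moments. Boniece, Figueroa-L\'opez, and Han applied the correction of \cite{JT14} twice to the TRQV, and proved that the resulting estimator is efficient for $1<Y<8/5$ \cite[Theorem 3.4]{BFH22}.

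Most of the proof in \cite{BFH22} is devoted to expansions of the moments $\bE(X_h^{2k}{\bf 1}_{\{|X_h|\le\eps\}})$. The power of $\sigma W_h+J_h$ is multiplied out, and the terms are treated separately by a change of measure that makes $J$ stable, estimates of stable densities, Fourier inversion, asymptotics of confluent hypergeometric functions, and bounds from \cite{FGH}. This takes eleven auxiliary results, and is followed by a bivariate Lindeberg--Feller argument. The extension to It\^o semimartingales \cite{BFH24} also relies on a change of measure and on Fourier methods, and the expansions used for spot volatility in \cite{BFZ} are built on those of \cite{BFH24}.

In this paper, we prove the theorem of \cite{BFH22} directly. We leave the square whole and write $X_h/\eps=S+B$, where $B$ collects the jumps of $X$ larger than $\eps/12$. With high probability, the part $S$ is below the threshold in all $n$ increments, so truncation matters only when a large jump occurs. Two large jumps in one increment are rare enough to be discarded. For a single one, we integrate over its size \emph{first}. This turns the discontinuous function $s^2{\bf 1}_{\{|s|\le1\}}$ into an explicit bounded function $H$ that is smooth near the origin, and the bias becomes, up to negligible terms,
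\[
\eps^{2-Y}\,\bE H(S)\approx H(0)\,\eps^{2-Y}+\tfrac12H''(0)\,\sigma^2h\eps^{-Y}.
\]
Only four moments of $S$ enter this computation. We then center the TRQV at $V_n$ rather than at $\sigma^2$. Since $V_n$ does not depend on the threshold, it passes unchanged through both debiasing steps. Chebyshev's inequality controls what is left, and \eqref{eq:V} is the only CLT we need.

The tools are not new. Conditioning on the number of large jumps, and using their density for smoothing, is the standard approach to small-time expansions at a fixed level; see L\'eandre \cite{Leandre} and Figueroa-L\'opez and Houdr\'e \cite{FH09}. A cut at a fraction of a shrinking level already appears in \cite[Lemma C.7]{BFH22}, which draws on Mijatovi\'c and Tankov \cite{MT16}. There it is used for one tail probability, and the Taylor expansion is applied to the Gaussian tail function. Comparison with $V_n$ is customary for jumps of bounded variation \cite{ContMancini}. The debiasing step is Aitken's $\Delta^2$ process \cite{Aitken}, whose linearization is classical. The estimator, the theorem, and the two bias constants are due to \cite{BFH22}. Our contribution is the observation that one such cut, applied to $\wh C_n(\eps)-V_n$ as a whole, replaces all of their moment expansions.

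Section \ref{sec:setting} describes the model and the splitting of an increment, and Section \ref{sec:main} states the results. They are proved in Appendix \ref{app:main}, using the moment computation in Appendix \ref{app:key} and two short lemmas in Appendix \ref{app:tech}.

\section{Setting and background}\label{sec:setting}

Let $X_t=\sigma W_t+J_t$, where $\sigma>0$,\footnote{Positivity of $\sigma$ is implicit in \cite{BFH22}, whose proofs divide by $\sigma$.} $W$ is a standard Brownian motion, and $J$ is an independent L\'evy process with triplet $(b,0,\nu)$ relative to the truncation function $x{\bf 1}_{\{|x|\le1\}}$. For constants $C_\pm>0$ and $Y\in(1,2)$, put
\[
\wt\nu(dx):=\big(C_+{\bf 1}_{\{x>0\}}+C_-{\bf 1}_{\{x<0\}}\big)|x|^{-1-Y}dx.
\]
The following condition is in force throughout. Here $|\nu-\wt\nu|$ is the total variation measure.

\begin{assumption}\label{ass}
As $u\downarrow0$, \ $\displaystyle\int\Big(1\wedge\frac{x^2}{u^2}\Big)\,|\nu-\wt\nu|(dx)=O(u^{-Y/2})$.
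\end{assumption}

This covers the model of \cite{BFH22}. Among the hypotheses made there are that $\nu(dx)=q(x)\wt\nu(dx)$ with $q$ bounded, and that $\int_{|x|\le1}|q(x)-1-\alpha_{\operatorname{sgn}x}\,x|\,\wt\nu(dx)<\infty$ for some constants $\alpha_\pm$. Hence $|\nu-\wt\nu|$ is at most a multiple of $|x|^{-Y}dx$ plus a finite measure. The integral in Assumption \ref{ass} is then $O(u^{1-Y})$, and $1-Y>-Y/2$.

We write $a_n\ll b_n$ for $a_n/b_n\to0$, and $K$ for constants that do not depend on $n$ and may change from line to line. The dependence of other quantities on $n$ is mostly suppressed. The hypothesis of \cite[Theorem 3.4]{BFH22} on the index and on the deterministic threshold $\eps=\eps_n$ is
\begin{equation}\label{eq:window}
1<Y<8/5,\qquad h^{\frac4{8+Y}}\ll\eps\ll h^{\frac1{4-Y}\vee\frac1{2+Y/2}}.
\end{equation}
It is convenient to express it through
\[
\tau:=h\eps^{-2},\qquad \lambda:=h\eps^{-Y},\qquad r:=\eps^{Y/2}=(n\lambda)^{-1/2}.
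\]
Since $\lambda/\tau^2=\eps^{4-Y}/h$, $\tau^2/r=h^2/\eps^{4+Y/2}$, and $r/\tau=\eps^{2+Y/2}/h$, the three bounds on $\eps$ in \eqref{eq:window} say exactly that
\begin{equation}\label{eq:chain}
\lambda\ll\tau^2\ll r\ll\tau.
\end{equation}
Moreover, $Y>1$ gives $\eps\ll h^{1/3}$, so $r$, $\tau^2$, and $\lambda$ are all $o(n^{-1/6})$.

We measure increments in units of $\eps$. The L\'evy measure of $J_h/\eps$ is $\nu_n(A):=h\nu(\eps A)$. As $h\wt\nu(\eps A)=\lambda\wt\nu(A)$, Assumption \ref{ass} gives
\begin{equation}\label{eq:close}
\int(1\wedge z^2)\,|\nu_n-\lambda\wt\nu|(dz)=O(h\eps^{-Y/2})=O(\lambda r).
\end{equation}
Fix $\delta:=1/12$, and call a jump \emph{large} if its absolute size exceeds $\delta\eps$. Let $N_i$ be the number of large jumps in $((i-1)h,ih]$, and let $\eps B_i$ be their sum. Set
\[
G_i:=\sigma\Delta_i^nW/\eps,\qquad R_i:=\Delta_i^nJ/\eps-B_i,\qquad S_i:=G_i+R_i,
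\]
so that $\Delta_i^nX/\eps=S_i+B_i$. The vectors $(G_i,R_i,N_i,B_i)$, $i\le n$, are i.i.d., and we drop the index when only their law matters.

We use two standard facts. First, by the L\'evy--It\^o decomposition \cite[Theorem 19.2]{Sato}, $G\sim\cN(0,\sigma^2\tau)$, $R$, and $(N,B)$ are independent, $N$ is Poisson with mean $\Lambda:=\nu_n(\{|z|>\delta\})$, and
\begin{equation}\label{eq:onejump}
\bP(N=1,\,B\in dz)=e^{-\Lambda}{\bf 1}_{\{|z|>\delta\}}\nu_n(dz).
\end{equation}
Second, the L\'evy measure of $R$ has bounded support, so the L\'evy--Khintchine formula holds for real exponents \cite[Theorem 25.17]{Sato}. Once $\delta\eps<1$, it reads $\log\bE e^{\theta R}=\sum_{j\ge1}c_j\theta^j/j!$ for $\theta\in\bR$, with cumulants
\[
c_1=\frac h\eps\Big(b-\int_{\delta\eps<|x|\le1}x\,\nu(dx)\Big),\qquad c_j=\int_{|z|\le\delta}z^j\,\nu_n(dz)\quad(j\ge2).
\]

\section{Main results}\label{sec:main}

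We begin with a stochastic expansion of the TRQV around $V_n$. Its coefficients are
\[
\kappa_1:=\frac{C_++C_-}{2-Y}>0,\qquad \kappa_2:=-(C_++C_-)\frac{(Y+1)(Y+2)}{2Y}\,\sigma^2<0.
\]

\begin{proposition}\label{prop:exp}
Under \eqref{eq:window}, for each fixed $t>0$,
\[
\wh C_n(t\eps)=V_n+\eps^{2-Y}\big(\kappa_1t^{2-Y}+\kappa_2\tau\,t^{-Y}+O_P(r)\big).
\]
\end{proposition}

The estimator of \cite{BFH22} removes the two powers of $t$ one after the other. For $\zeta>1$ and a function $g$ on $(0,\infty)$, let
\[
(\cA_\zeta g)(t):=g(t)-\frac{\big(g(\zeta t)-g(t)\big)^2}{g(\zeta^2t)-2g(\zeta t)+g(t)}.
\]
The quotient may be set to $0$ when its denominator vanishes; in each use below, the probability of this tends to zero. The one-step and two-step estimators are
\[
\wt C_n'(\eps,\zeta_1):=(\cA_{\zeta_1}\wh C_n)(\eps),\qquad
\wt C_n''(\eps,\zeta_2,\zeta_1):=(\cA_{\zeta_2}\cA_{\zeta_1}\wh C_n)(\eps).
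\]
The following statement contains \cite[Theorem 3.4]{BFH22}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} and \eqref{eq:window} hold, and fix $\zeta_1,\zeta_2>1$. Then $\wt C_n''(\eps,\zeta_2,\zeta_1)=V_n+O_P(\eps^{2-Y/2})$, and
\[
\sqrt n\,\big(\wt C_n''(\eps,\zeta_2,\zeta_1)-\sigma^2\big)\toDist\cN(0,2\sigma^4).
\]
\end{theorem}

\begin{remark}
Assumption \ref{ass} does not require $\nu$ to have a density, and it puts no restriction on jumps bounded away from zero. It is also preserved when we add to $X$ an independent pure-jump L\'evy process whose L\'evy measure integrates $1\wedge|x|^{Y/2}$. Indeed, $1\wedge(x^2/u^2)\le u^{-Y/2}(1\wedge|x|^{Y/2})$ for $u\le1$.
\end{remark}

\appendix

\section{Proofs for main theorems}\label{app:main}

In all three appendices we assume \eqref{eq:window} and take $n$ large. Let $f(x):=x^2{\bf 1}_{\{|x|\le1\}}$ and
\begin{equation}\label{eq:D}
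D_i:=(S_i^2-G_i^2)+\big(f(S_i+B_i)-f(S_i)\big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
The sequence $t\eps$ also satisfies \eqref{eq:window}, so it suffices to treat $t=1$. By Lemma \ref{lem:small}(ii), with probability $1-O(1/n)$ we have $f(S_i)=S_i^2$ for all $i\le n$. On this event,
\[
\wh C_n(\eps)-V_n=\eps^2\sum_{i=1}^n\big(f(S_i+B_i)-G_i^2\big)=\eps^2\sum_{i=1}^nD_i.
\]
The $D_i$ are i.i.d., so Proposition \ref{prop:key} and Chebyshev's inequality give
\[
\sum_{i=1}^nD_i=n\lambda\big(\kappa_1+\kappa_2\tau+O(r)\big)+O_P\big(\sqrt{n\lambda}\big)=n\lambda\big(\kappa_1+\kappa_2\tau+O_P(r)\big).
\]
As $\eps^2n\lambda=\eps^{2-Y}$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We apply Lemma \ref{lem:aitken} twice.

\smallskip\noindent\textbf{Step 1.} By Proposition \ref{prop:exp} and $r\ll\tau$, the lemma applies to $g_n(t)=\wh C_n(t\eps)$ with
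\[
p=2-Y,\qquad a_n=\kappa_1\eps^{2-Y},\qquad e_n(t)=(\kappa_2/\kappa_1)\,\tau\,t^{-Y}+O_P(r),\qquad \eta_n=\tau.
\]
Since $\tau^2\ll r$, it gives, for each fixed $t>0$,
\[
\wt C_n'(t\eps,\zeta_1)=V_n+\eps^{2-Y}\big(\kappa_2'\tau\,t^{-Y}+O_P(r)\big),\qquad
\kappa_2':=\kappa_2\bigg(\frac{\zeta_1^{2-Y}-\zeta_1^{-Y}}{\zeta_1^{2-Y}-1}\bigg)^2\ne0.
\]

\smallskip\noindent\textbf{Step 2.} The lemma therefore applies to $g_n(t)=\wt C_n'(t\eps,\zeta_1)$ with $p=-Y$, $a_n=\kappa_2'\tau\eps^{2-Y}$, and $\eta_n=r/\tau\to0$. It gives
\[
\wt C_n''(\eps,\zeta_2,\zeta_1)=V_n+O_P(|a_n|\eta_n)=V_n+O_P(\eps^{2-Y/2}).
\]
Finally, $n\eps^{4-Y}\to0$ by \eqref{eq:window}, so the CLT follows from \eqref{eq:V} and Slutsky's lemma.
\end{proof}

\section{Key auxiliary result}\label{app:key}

\begin{proposition}\label{prop:key}
The variable $D$ of \eqref{eq:D} satisfies $\bE D^2=O(\lambda)$ and $\bE D=\lambda\big(\kappa_1+\kappa_2\tau+O(r)\big)$.
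\end{proposition}

\begin{proof}
We use the bounds of Lemma \ref{lem:small}(i) throughout. Since $G$ is centered and independent of $R$, and $0\le f\le1$,
\[
\bE(S^2-G^2)^2=4\sigma^2\tau\,\bE R^2+\bE R^4=O(\lambda),\qquad |f(S+B)-f(S)|\le{\bf 1}_{\{N\ge1\}}.
\]
As $\bP(N\ge1)\le\Lambda=O(\lambda)$, we get $\bE D^2=O(\lambda)$. The mean is computed in two steps.

\smallskip\noindent\textbf{Step 1.} We have $\bE(S^2-G^2)=\bE R^2=c_2+O(\lambda^2)$. Also $\bP(N\ge2)\le\Lambda^2=O(\lambda^2)$ and $e^{-\Lambda}=1+O(\lambda)$. By \eqref{eq:onejump} and the independence of $S$ and $(N,B)$,
\[
\bE D=\int_{|z|\le\delta}z^2\,\nu_n(dz)+\int_{|z|>\delta}\bE\big(f(S+z)-f(S)\big)\,\nu_n(dz)+O(\lambda^2).
\]
On its domain, each integrand is at most $\delta^{-2}(1\wedge z^2)$ in absolute value. By \eqref{eq:close}, replacing $\nu_n$ with $\lambda\wt\nu$ therefore costs $O(\lambda r)$. Using $\lambda\ll r$ and Fubini's theorem, we obtain
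\begin{equation}\label{eq:ED}
\bE D=\lambda\big(\bE H(S)+O(r)\big),\qquad
H(s):=\int_{|z|\le\delta}z^2\,\wt\nu(dz)+\int_{|z|>\delta}\big(f(s+z)-f(s)\big)\,\wt\nu(dz).
\end{equation}
The function $H$ is bounded on $\bR$ and does not depend on $n$.

\smallskip\noindent\textbf{Step 2.} Let $|s|<1-\delta$. The difference $f(s+z)-f(s)$ equals $z^2+2sz$ for $\delta<z\le1-s$, and $-s^2$ for $z>1-s$. As $f$ is even, it follows that $H(s)=C_+k(s)+C_-k(-s)$, where
\[
k(s):=\int_0^{1-s}z^{1-Y}dz+2s\int_\delta^{1-s}z^{-Y}dz-s^2\int_{1-s}^\infty z^{-1-Y}dz.
\]
Thus $H$ is smooth on $\{|s|<1-\delta\}$. We have $k(0)=1/(2-Y)$, and adding the coefficients of $s^2$ in the three terms gives
\[
\tfrac12k''(0)=\frac{1-Y}2-2-\frac1Y=-\frac{(Y+1)(Y+2)}{2Y}.
\]
Hence $H(0)=\kappa_1$ and $\frac12H''(0)\sigma^2=\kappa_2$. Next,
\[
\Big|H(s)-\sum_{j=0}^3\frac{H^{(j)}(0)}{j!}\,s^j\Big|\le Ks^4\qquad\text{for all }s\in\bR.
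\]
This holds for $|s|\le1/2$ by Taylor's theorem, and for $|s|>1/2$ because $H$ is bounded. By independence and the binomial formula, $\bE S^j=\bE G^j+O(\lambda)$ for $j=1,\dots,4$, and these Gaussian moments are $0$, $\sigma^2\tau$, $0$, and $3\sigma^4\tau^2$. Consequently,
\[
\bE H(S)=\kappa_1+\kappa_2\tau+O(\lambda+\tau^2).
\]
By \eqref{eq:chain}, the error is $O(r)$, and \eqref{eq:ED} completes the proof.
\end{proof}

\section{Technical lemmas}\label{app:tech}

The first lemma supplies the bounds needed for Propositions \ref{prop:exp} and \ref{prop:key}.

\begin{lemma}\label{lem:small}
\textup{(i)} $\Lambda=O(\lambda)$, $\bE R^j=O(\lambda)$ for $j=1,\dots,4$, and $\bE R^2=c_2+O(\lambda^2)$.

\textup{(ii)} $\bP(|S|>1)=O(n^{-2})$.
\end{lemma}

\begin{proof}
Assumption \ref{ass} and the scaling of $\wt\nu$ give $\int\big(1\wedge(x^2/u^2)\big)\nu(dx)\le Ku^{-Y}$ for $0<u\le1$. Taking $u=\delta\eps$ and multiplying by $h$, we get $\Lambda+\delta^{-2}c_2\le K\lambda$. The same bound gives $\nu(\{|x|>u\})\le Ku^{-Y}$, so that, as $Y>1$,
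\[
|c_1|\le\frac h\eps\Big(|b|+\int_0^1\nu(\{|x|>u\vee\delta\eps\})\,du\Big)\le K\,\frac h\eps\,\eps^{1-Y}=K\lambda.
\]
For $j\ge2$ we have $|c_j|\le\delta^{j-2}c_2$. Thus $|c_j|\le K\lambda\delta^j$ for all $j\ge1$, with $K$ independent of $j$. Moments are polynomials in the cumulants without constant term, and $\bE R^2=c_2+c_1^2$. This proves (i).

For (ii), take $\theta=2\log n$, so that $e^{\delta\theta}=n^{1/6}$. Since $\tau^2$ and $\lambda$ are $o(n^{-1/6})$,
\[
\log\bE e^{\pm\theta S}\le\tfrac12\sigma^2\tau\theta^2+K\lambda e^{\delta\theta}=2\sigma^2\tau(\log n)^2+K\lambda n^{1/6}\longrightarrow0.
\]
By Markov's inequality, $\bP(\pm S>1)\le e^{-\theta}\,\bE e^{\pm\theta S}=O(n^{-2})$.
\end{proof}

The second lemma, needed for Theorem \ref{thm:main}, linearizes Aitken's transformation around a power function.

\begin{lemma}\label{lem:aitken}
Let $p\ne0$, $\zeta>1$, and $w:=\zeta^p$. Let $a_n\ne0$ and $0<\eta_n\to0$ be constants. Suppose that $g_n(t)=V_n+a_n\big(t^p+e_n(t)\big)$, where $e_n(t)=O_P(\eta_n)$ for each fixed $t>0$. Then, for each fixed $t>0$,
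\[
(\cA_\zeta g_n)(t)=V_n+a_n\bigg(\frac{w^2e_n(t)-2w\,e_n(\zeta t)+e_n(\zeta^2t)}{(w-1)^2}+O_P(\eta_n^2)\bigg).
\]
\end{lemma}

\begin{proof}
Put $x_j:=w^jt^p+e_n(\zeta^jt)$, so that $g_n(\zeta^jt)=V_n+a_nx_j$ for $j=0,1,2$. Then
\begin{align*}
x_0-2x_1+x_2&=t^p(w-1)^2+O_P(\eta_n),\\
x_0x_2-x_1^2&=t^p\big(w^2e_n(t)-2w\,e_n(\zeta t)+e_n(\zeta^2t)\big)+O_P(\eta_n^2).
\end{align*}
Since $w\ne1$, the first quantity converges in probability to a positive constant. Whenever it is nonzero, the definition of $\cA_\zeta$ gives
\[
(\cA_\zeta g_n)(t)=V_n+a_n\,\frac{x_0x_2-x_1^2}{x_0-2x_1+x_2},
\]
and the claim follows by division.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aitken}
A.~C. Aitken.
On Bernoulli's numerical solution of algebraic equations.
\emph{Proc. Roy. Soc. Edinburgh}, 46:289--305, 1926.

\bibitem{BFH22}
B.~C. Boniece, J.~E. Figueroa-L\'opez, and Y.~Han.
Efficient volatility estimation for L\'evy processes with jumps of unbounded variation.
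arXiv preprint, February 2022.

\bibitem{BFH24}
B.~C. Boniece, J.~E. Figueroa-L\'opez, and Y.~Han.
Efficient integrated volatility estimation in the presence of infinite variation jumps via debiased truncated realized variations.
\emph{Stochastic Process. Appl.}, 176:104429, 2024. Our description refers to the March 2023 version of arXiv:2209.10128.

\bibitem{BFZ}
B.~C. Boniece, J.~E. Figueroa-L\'opez, and T.~Zhou.
Debiased kernel estimation of spot volatility in the presence of infinite variation jumps.
arXiv:2510.14285, 2025.

\bibitem{ContMancini}
R.~Cont and C.~Mancini.
Nonparametric tests for pathwise properties of semimartingales.
\emph{Bernoulli}, 17:781--813, 2011.

\bibitem{FGH}
J.~E. Figueroa-L\'opez, R.~Gong, and Y.~Han.
Estimation of tempered stable L\'evy models of infinite variation.
arXiv:2101.00565, 2021.

\bibitem{FH09}
J.~E. Figueroa-L\'opez and C.~Houdr\'e.
Small-time expansions for the transition distributions of L\'evy processes.
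\emph{Stochastic Process. Appl.}, 119:3862--3889, 2009.

\bibitem{Jacod08}
J.~Jacod.
Asymptotic properties of realized power variations and related functionals of semimartingales.
\emph{Stochastic Process. Appl.}, 118:517--559, 2008.

\bibitem{JT14}
J.~Jacod and V.~Todorov.
Efficient estimation of integrated volatility in presence of infinite variation jumps.
\emph{Ann. Statist.}, 42:1029--1069, 2014.

\bibitem{Leandre}
R.~L\'eandre.
Densit\'e en temps petit d'un processus de sauts.
In \emph{S\'eminaire de Probabilit\'es XXI}, Lecture Notes in Math. 1247, pages 81--99. Springer, 1987.

\bibitem{Mancini09}
C.~Mancini.
Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps.
\emph{Scand. J. Statist.}, 36:270--296, 2009.

\bibitem{Mancini11}
C.~Mancini.
The speed of convergence of the threshold estimator of integrated variance.
\emph{Stochastic Process. Appl.}, 121:845--855, 2011.

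\bibitem{Mies}
F.~Mies.
Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process.
\emph{Electron. J. Stat.}, 14:4165--4206, 2020.

\bibitem{MT16}
A.~Mijatovi\'c and P.~Tankov.
A new look at short-term implied volatility in asset price models with jumps.
\emph{Math. Finance}, 26:149--183, 2016.

\bibitem{Sato}
K.~Sato.
\emph{L\'evy Processes and Infinitely Divisible Distributions}.
Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
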